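\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\ut}{\underline t}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Limits of Frozen-Reference Stability\\ for Schrödinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Triangular-reference Schrödinger bridges freeze the volatility of the reference
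between observation dates. For conditionally Gaussian references, Bocchi showed
that the bridges converge when the cumulative covariances do. We determine how
far this result can be improved. Suppose that the volatility may react to the
path on a uniform grid of \(M\) steps inside an observation interval, while
staying within \(\delta\) of the identity. The reference then moves by
\(O(\delta)\), but the worst-case error of the bridge has exact order
\(\min\{1,\delta\sqrt{\log M}\}\). When \(\delta^2\log M\to\infty\),
\emph{every} path law with the prescribed terminal marginal is a limit of
bridges whose references converge to Wiener measure. For Gaussian references of
rank \(r\), cumulant error \(\eta\) and target entropy \(h\), the worst-case
Wasserstein error has exact order \(\sqrt{\eta(r+\log(1/\eta))}+\eta\sqrt h\).
Without Gaussianity, a deterministic terminal covariance still gives
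convergence. It gives a uniform rate for one frozen piece, but no uniform rate
for two degenerate pieces. All constants are independent of the dimension.
\end{abstract}

\section{Introduction}

A generator of time series in continuous time is fitted to data at finitely
many dates. What it does between those dates is decided by the model. In a
Schrödinger bridge \cite{leonard} this decision is made by the reference law,
so it matters how accurately the reference has to be specified.

The Schrödinger bridge for time series of Hamdouche, Henry-Labordère and Pham
\cite{hhp} uses a Brownian reference. Bocchi \cite{bocchi} replaces it by a
volatility-informed reference whose covariance, possibly degenerate, is frozen
on each observation interval or on each piece of a finer grid. Freezing is
justified by \cite[Proposition~8]{bocchi}: if the ideal reference is Gaussian
given the coarse past and a latent environment, then uniform convergence of the
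\emph{cumulants}, that is, of the integrated covariances, implies weak
convergence of the bridges. No rate is given for the path laws. The outlook of
\cite{bocchi} suggests that the principle also covers volatilities updated more
often than the state is observed. We ask what the optimal rate is, and whether
such updates may depend on the path itself.

Earlier work does not settle these questions. The minimax bounds of Mazhar and
Pham \cite{mp} concern estimation of the drift for a fixed reference. Duan,
Lyu and Powell \cite{dlp} prove stability of static bridges under equivalent
changes of reference, whereas a change of volatility makes path laws singular.
The instability example of Ghosal, Nutz and Bernton
\cite[Section~5.1]{gnb} varies the marginals and uses a discontinuous cost.
For the references alone, scalar martingales with close brackets can be
compared by a time change; see \cite{cmv}. In several dimensions the closest
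bound that we know in terms of cumulants is due to Mies and Steland
\cite[Proposition~4.2]{ms}. It concerns Gaussian partial sums and, in fixed
dimension, has order \(\eta^{1/4}\) up to logarithms for a cumulant error
\(\eta\).

Our main result is a sharp threshold. Consider references that are frozen on
each of \(M\) equal steps inside one observation interval, with a volatility
that depends on the earlier grid values and stays within \(\delta\) of the
identity. Over these references, and over targets whose density with respect to
the standard Gaussian is at most \(2\), the largest bounded-Lipschitz distance
from the bridge with Brownian reference has order
\[
\min\bigl\{1,\ \delta\sqrt{\log M}\bigr\}.
\]
Stability for every fixed target holds if and only if
\(\delta^2\log M\to0\) (Theorem~\ref{thm:threshold}). If
\(\delta^2\log M\to\infty\), the bridges can converge to any law on continuous
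paths that has the prescribed terminal marginal
(Theorem~\ref{thm:universal}). This can happen with a fixed standard Gaussian
target and with volatilities that converge uniformly to the identity. There is
no conflict with \cite[Proposition~8]{bocchi}: the examples show that its
Gaussian hypothesis cannot simply be deleted.

The mechanism is the following. Shortly before the terminal time, a small
volatility feedback can mark the fine structure of the endpoint. A fixed
absolutely continuous target gives little mass to marked endpoints. The entropy
projection therefore discards the paths on which the feedback was switched on,
and we are free to choose those paths. That small coefficient oscillations at
many scales can make a transition law singular goes back to Fabes and Kenig
\cite{fk}. We use a quantitative form of this effect to select paths. The
matching upper bound adapts a drift construction of Eldan, Mikulincer and Zhai
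\cite{emz}.

We then return to the Gaussian setting of \cite{bocchi}. For rank \(r\),
cumulant error \(\eta\) and target entropy at most \(h\), the worst-case
Wasserstein error in the uniform norm has order
\[
\sqrt{\eta\,\bigl(r+\log(1/\eta)\bigr)}+\eta\sqrt h
\]
(Theorem~\ref{thm:gaussian}). The upper bound needs neither ellipticity nor
commuting covariances. The lower bound is attained by smooth, uniformly
elliptic covariances, and its first term persists if the grid and the frozen
values are optimised. Finally, Theorem~\ref{thm:pinned} treats non-Gaussian
references with a deterministic terminal cumulant. Their bridges converge for
each fixed target. The convergence is uniform over targets of bounded entropy
when one frozen piece is used, as in the algorithm of \cite{bocchi}, but not in
general when two pieces are used.

Section~\ref{sec:setting} fixes the notation.
Section~\ref{sec:feedback} proves the threshold and constructs the arbitrary
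limits. Section~\ref{sec:cumulant} finds the Gaussian rate and treats
deterministic terminal cumulants. Section~\ref{sec:conclusion} lists what
remains open, and Appendix~\ref{app:mark} proves the estimate for the marking
feedback.

\section{Entropy projection on one observation interval}
\label{sec:setting}

As in \cite[Section~3.5]{bocchi}, we fix one observation interval, the coarse
past and the latent environment. We rescale the interval to \([0,1]\), start
the path at the origin, and choose coordinates on the active leaf in which the
frozen terminal covariance is the identity \(I\) of \(\R^r\). Distances are
thus measured in the Mahalanobis geometry of the leaf.

Let \(\Omega=\{\omega\in C([0,1];\R^r):\omega_0=0\}\), with norm
\(\|\omega\|=\sup_t|\omega_t|\), canonical process \(X\) and filtration
\((\F_t)\). We write \(\W\) for Wiener measure, \(\gamma=\mathcal N(0,I)\), and
\(R_1\) for the terminal marginal of a law \(R\) on \(\Omega\). For
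\(\mu\ll R_1\), set
\begin{equation}
\label{eq:projection}
P^{R,\mu}:=\frac{d\mu}{dR_1}(X_1)\,R=\int R(\,\cdot\mid X_1=y)\,\mu(dy).
\end{equation}
If the relative entropy \(H(\mu\mid R_1)\) is finite, this is the unique
minimiser of \(H(\cdot\mid R)\) among laws with terminal marginal \(\mu\)
\cite[Theorem~1]{bocchi}. We call it the \emph{bridge}. A \emph{target} is a
probability law \(\mu\) with \(H(\mu\mid\gamma)<\infty\).

We write \(P[\varphi]=\int\varphi\,dP\), and \(\|\cdot\|_1\) for the total
variation norm, normalised as the \(L^1\) norm of the density. The map
\(\mu\mapsto P^{R,\mu}\) extends linearly to signed measures and preserves
this norm. Let \(\mathrm{BL}\) be the set of \(1\)-Lipschitz functions
\(\Omega\to[-1,1]\). The distance
\(\dBL(P,Q)=\sup_{\varphi\in\mathrm{BL}}|P[\varphi]-Q[\varphi]|\) metrises
weak convergence. The Wasserstein distances for the norm \(\|\cdot\|\) are
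denoted by \(\mathcal W_p\). We use the standard inequalities
\begin{equation}
\label{eq:standard}
\begin{gathered}
\|Q-P\|_1^2\le2H(Q\mid P),\qquad
\int\bigl(\sqrt{dQ}-\sqrt{dP}\bigr)^2\le H(Q\mid P),\\
Q[f]\le H(Q\mid P)+\log P[e^f].
\end{gathered}
\end{equation}

A \emph{cumulant} is a continuous path \(\Gamma\) of symmetric matrices,
nondecreasing in the semidefinite order \(\preceq\), with \(\Gamma_0=0\) and
\(\Gamma_1=I\). Let \(R^\Gamma\) be the law of the Gaussian martingale with
bracket \(\Gamma\), and put \(P^{\Gamma,\mu}:=P^{R^\Gamma,\mu}\). Freezing on
a partition replaces \(\Gamma\) by its piecewise affine interpolation. With
one piece this gives \(\bar\Gamma_t=tI\) and \(R^{\bar\Gamma}=\W\).

A \emph{martingale reference} is a law \(R\) under which \(X\) is a local
martingale. Its cumulant error is
\[
\eta(R,\Gamma):=\operatorname*{ess\,sup}_R\ \sup_{0\le t\le1}
\|\langle X\rangle_t-\Gamma_t\|_{\mathrm{op}}.
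\]
The error used in \cite{bocchi} is normalised by the terminal covariance on
one side only. It equals ours when that covariance is the identity, and is
equivalent to ours for each fixed terminal covariance. Throughout, \(c\) and
\(C\) are positive universal constants that may change from line to line.

\section{Volatility feedback and the stability threshold}
\label{sec:feedback}

This section treats references that are frozen on a grid finer than the
observation grid. Subsection~\ref{sub:upper} bounds the effect of feedback on
the bridge, and Subsection~\ref{sub:mark} introduces a feedback that attains
the bound. Subsections~\ref{sub:threshold} and~\ref{sub:universal} derive the
threshold and the arbitrary limits.

For \(0<\delta\le1/2\) and an integer \(M\ge2\), let \(\mathcal R(\delta,M)\)
be the set of laws of
\begin{equation}
\label{eq:class}
X_0=0,\qquad
dX_t=\sigma_j\bigl(X_0,X_{1/M},\dots,X_{j/M}\bigr)\,dB_t,\qquad
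t\in\Bigl(\frac jM,\frac{j+1}M\Bigr].
\end{equation}
Here \(B\) is a Brownian motion in \(\R^r\), and the \(\sigma_j\) are Borel
maps into the symmetric matrices with \(\|\sigma_j-I\|_{\mathrm F}\le\delta\)
in the Frobenius norm. By Doob's inequality, every such law satisfies
\(\mathcal W_2(R,\W)\le2\delta\), whatever the value of \(M\).

The eigenvalues of \(\sigma_j\) lie in \([1/2,3/2]\). Hence each increment has
a conditional density that is at least \(3^{-r}\) times the density of
\(\mathcal N(0,I/(4M))\). It follows that \(R_1\) is equivalent to \(\gamma\)
and that \(R_1\ge3^{-rM}\mathcal N(0,I/4)\). Targets have finite second moments
by \eqref{eq:standard}, so \(H(\mu\mid R_1)<\infty\) for every target. All
bridges of references in \(\mathcal R(\delta,M)\) are therefore entropy
minimisers.

\subsection{Comparison with a common endpoint}
\label{sub:upper}

Conditioning on \(X_1\) requires test functions with no regularity in the
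endpoint. Define
\[
d_*(P,Q):=\sup\Bigl\{\bigl|P[g(X_1)\varphi]-Q[g(X_1)\varphi]\bigr|:
g\text{ Borel},\ |g|\le1,\ \varphi\in\mathrm{BL}\Bigr\}.
\]
This distance is at most \(\|P-Q\|_1\). It is also at most \(\E\|Y-Y'\|\) for
every coupling of \(Y\sim P\) and \(Y'\sim Q\) with \(Y_1=Y_1'\).

\begin{lemma}[Endpoint-preserving comparison]
\label{lem:upper}
Every \(R\in\mathcal R(\delta,M)\) satisfies
\(d_*(R,\W)\le\delta(11+\sqrt{\log M})\). Moreover, for every target
\(\mu=g\gamma\) and every \(T>0\),
\begin{equation}
\label{eq:transfer}
\dBL(P^{R,\mu},P^{\W,\mu})\le2T\,d_*(R,\W)+2\int(g-T)_+\,d\gamma.
\end{equation}
\end{lemma}

\begin{proof}
Realise \(X\) by \eqref{eq:class}, and write \(\sigma(t)\) for its volatility
at time \(t\). Set
\[
s:=1-\frac1M,\qquad Z_t:=\int_0^{t\wedge s}(\sigma(u)-I)\,dB_u,\qquad
X^\circ:=B+Z.
\]
Then \(X^\circ=X\) on \([0,s]\), and \(\E\|Z\|\le2\delta\) by Doob's
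inequality.

\emph{The last step.} Put \(\sigma:=\sigma(1)\), \(\Delta:=B_1-B_s\) and
\(\beta_t:=B_t-B_s-M(t-s)\Delta\) for \(t\in[s,1]\). Let \(X^\flat=X\) on
\([0,s]\), and
\[
X^\flat_t:=X_s+M(t-s)\,\sigma\Delta+\beta_t,\qquad t\in[s,1].
\]
Then \(X^\flat_1=X_1\), and \(X-X^\flat=(\sigma-I)\beta\) on \([s,1]\). Hence
\(\E\|X-X^\flat\|\le4\delta\). Given the past at time \(s\), the paths
\(X^\flat\) and \(X^\circ\) are the same function of \((\sigma\Delta,\beta)\)
and of \((\Delta,\beta)\), and \(\beta\) is independent of \(\Delta\). If
\(\ell_i\in[1/2,3/2]\) are the eigenvalues of \(\sigma\), then
\[
2H\bigl(\mathcal N(0,\sigma^2)\mid\gamma\bigr)
=\sum_i(\ell_i^2-1-2\log\ell_i)\le5\sum_i(\ell_i-1)^2\le5\delta^2.
\]
By \eqref{eq:standard}, the laws of \(X^\flat\) and \(X^\circ\) are within
\(3\delta\) in \(\|\cdot\|_1\).

\emph{The earlier steps.} Following \cite[Section~2.2]{emz}, we convert \(Z\)
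into a drift. Set
\[
v_t:=\int_0^t\frac{dZ_u}{1-u},\qquad \widetilde X_t:=B_t+\int_0^tv_u\,du.
\]
The stochastic Fubini theorem gives \(\int_0^1v_u\,du=Z_1\), so that
\(\widetilde X_1=X^\circ_1\). For \(t<1\), integration by parts gives
\[
\int_0^tv_u\,du=\int_0^t\frac{t-u}{1-u}\,dZ_u
=\int_0^t\frac{1-t}{(1-u)^2}\,Z_u\,du.
\]
The last weight has mass \(t\le1\). Therefore
\(\E\|\widetilde X-X^\circ\|\le2\E\|Z\|\le4\delta\).

The law of a Brownian motion plus an adapted drift \(\int_0^\cdot v_u\,du\) has
entropy at most \(\frac12\E\int_0^1|v_t|^2dt\) relative to \(\W\)
\cite[Proposition~1]{lehec}. By Itô's isometry,
\begin{equation}
\label{eq:energy}
H\bigl(\operatorname{Law}(\widetilde X)\mid\W\bigr)
\le\frac12\int_0^s\frac{\E\|\sigma(u)-I\|_{\mathrm F}^2}{1-u}\,du
\le\frac{\delta^2}2\log M.
\end{equation}
Thus \(\|\operatorname{Law}(\widetilde X)-\W\|_1\le\delta\sqrt{\log M}\).
Adding the four estimates proves the bound on \(d_*\).

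\emph{Passage to the bridges.} Let \(g_T:=g\wedge T\). Replacing \(\mu\) by
\(g_T\gamma\) changes each bridge by \(\int(g-T)_+d\gamma\) in \(\|\cdot\|_1\).
Next,
\[
\|P^{R,g_T\gamma}-g_T(X_1)R\|_1=\|g_T\gamma-g_TR_1\|_1\le T\,d_*(R,\W),
\]
where we took \(\varphi=1\) in the definition of \(d_*\). Finally, the
integrals of any \(\varphi\in\mathrm{BL}\) against \(g_T(X_1)R\) and
\(g_T(X_1)\W=P^{\W,g_T\gamma}\) differ by at most \(T\,d_*(R,\W)\).
\end{proof}

\subsection{A feedback that marks the endpoint}
\label{sub:mark}

Assume \(M\ge400^2\), and define
\[
K:=\Bigl\lfloor\frac{\log M}{2\log400}\Bigr\rfloor,\qquad
\tau_k:=\frac{400^k}M,\qquad t_*:=1-\tau_K.
\]
Then \(K\ge1\), \(K\ge(\log M)/24\), and \(t_*\ge1-M^{-1/2}\). For
\(0\le k<K\), let
\[
J_k:=(1-\tau_{k+1},\,1-\tau_k],\qquad
\lambda_k:=\frac1{20\tau_k},\qquad \theta_k:=\sqrt{2\lambda_k}.
\]
The windows \(J_k\) are disjoint unions of grid steps and lie after \(t_*\).
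We write \(\ut\) for the largest grid point strictly smaller than \(t\), and
\(x_t\) for the first coordinate of \(X_t\).

Let \(1\le\kappa\le K\), and let \(O\) be an event determined by the grid
values of \(X\) up to time \(t_*\). Define \(R(O,\kappa)\) by
\eqref{eq:class}, with volatility \(\diag(\sqrt{a_t},1,\dots,1)\), where
\begin{equation}
\label{eq:feedback}
a_t:=
\begin{cases}
1-\delta\,\one_O\cos(\theta_kx_{\ut}),&t\in J_k,\ 0\le k<\kappa,\\
1,&\text{otherwise}.
\end{cases}
\end{equation}
Since \(|\sqrt a-1|\le|a-1|\), this law belongs to \(\mathcal R(\delta,M)\).
It agrees with \(\W\) up to time \(t_*\), its restriction to \(O^c\) equals
that of \(\W\), and
\(\eta(R(O,\kappa),\bar\Gamma)\le\delta M^{-1/2}\). The mark left on the event
\(O\) is read by the lacunary sum
\[
F(x):=\sum_{k<\kappa}\bigl(\cos(\theta_kx)-e^{-\lambda_k}\bigr).
\]

\begin{lemma}[Size of the mark]
\label{lem:mark}
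The following statements hold.
\begin{enumerate}
\item[(i)] Under \(\W\), the variable \(F(x_1)\) is centred and has variance at
most \(2\kappa\).
\item[(ii)] Under \(R(O,\kappa)\), one has
\(\|F(x_1)\|_{L^4}\le C\sqrt\kappa+\delta\kappa\).
\item[(iii)] Under \(R(O,\kappa)\), there is a centred variable \(\Xi\) with
\(\E\,\Xi^2\le4\kappa\) such that
\[
F(x_1)\ge\frac{\delta\kappa}7\,\one_O+\Xi.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:mark}. The signal has size \(\delta\kappa\)
and the noise has size \(\sqrt\kappa\). Their ratio, with \(\kappa\) of order
\(\log M\), is the quantity in the next theorem.

\subsection{The sharp threshold}
\label{sub:threshold}

\begin{theorem}[Exact effect of volatility feedback]
\label{thm:threshold}
Let \(r\ge1\), \(0<\delta\le1/2\) and \(M\ge2\), and put
\(\alpha:=\min\{1,\delta\sqrt{\log M}\}\).
\begin{enumerate}
\item[(i)] With the inner supremum taken over targets \(\mu\le2\gamma\),
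\[
c\,\alpha\le\sup_{R\in\mathcal R(\delta,M)}\ \sup_{\mu\le2\gamma}\
\dBL(P^{R,\mu},P^{\W,\mu})\le C\alpha.
\]
\item[(ii)] For the fixed target \(\gamma\),
\[
\sup_{R\in\mathcal R(\delta,M)}\dBL(P^{R,\gamma},\W)\ge c\,\alpha^2.
\]
\item[(iii)] Along a sequence \((\delta_n,M_n)\), the convergence
\[
\sup_{R\in\mathcal R(\delta_n,M_n)}\dBL(P^{R,\mu},P^{\W,\mu})\longrightarrow0
\]
holds for every target \(\mu\) if and only if \(\delta_n^2\log M_n\to0\).
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (i) follows from Lemma~\ref{lem:upper} with \(T=2\), and
from \(\dBL\le2\). Sufficiency in (iii) follows from \eqref{eq:transfer}, on
letting first \(n\to\infty\) and then \(T\to\infty\). Necessity follows from
(ii). It remains to prove the two lower bounds. We may take \(r=1\), since
independent Brownian coordinates with Gaussian targets can be appended.

If \(M<400^2\), take the constant volatility \(\sigma=1+\delta\) and
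\(\mu=\gamma\). Under the bridge, \(x_{1/2}-x_1/2\) has law
\(\mathcal N(0,\sigma^2/4)\). The test function
\(\frac23\cos(x_{1/2}-x_1/2)\) then gives a distance of at least
\(\frac23(e^{-1/8}-e^{-(1+\delta)^2/8})\ge c\delta\). This proves both bounds
in that range. Assume from now on that \(M\ge400^2\).

\emph{Step 1: the mark in total variation.} Set
\[
\kappa:=\min\{K,\lfloor\delta^{-2}\rfloor\},\qquad \rho:=\delta\sqrt\kappa,
\]
so that \(\alpha/5\le\rho\le1\). Let \(\nu\) be the terminal law of
\(R(\Omega,\kappa)\), in which the feedback is always on. We identify \(\nu\)
and \(\gamma\) with their Lebesgue densities. For \(f:=F/\sqrt\kappa\),
Lemma~\ref{lem:mark} gives
\[
\int f\,(\nu-\gamma)\ge\frac\rho7,\qquad \int f^4\,(\nu+\gamma)\le C.
\]
The volatility equals \(1\) outside \((1-\tau_\kappa,1-\tau_0]\). In the proof
of Lemma~\ref{lem:upper} we therefore have \(\widetilde X_1=X_1\), and the
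first inequality in \eqref{eq:energy} gives
\(H(\nu\mid\gamma)\le\frac12\delta^2\kappa\log400\le3\rho^2\). By the
Cauchy--Schwarz inequality and \eqref{eq:standard}, for every \(T>0\),
\begin{align*}
\frac\rho7
&\le T\|\nu-\gamma\|_1
+\Bigl(\int(\sqrt\nu-\sqrt\gamma)^2\Bigr)^{1/2}
\Bigl(2\int_{\{|f|>T\}}f^2\,(\nu+\gamma)\Bigr)^{1/2}\\
&\le T\|\nu-\gamma\|_1+\frac{C\rho}T.
\end{align*}
Taking \(T\) to be a large universal constant yields
\begin{equation}
\label{eq:tv}
\|\nu-\gamma\|_1\ge c\,\alpha.
\end{equation}

\emph{Step 2: marking one half of the paths.} Let \(s:=\lceil M/4\rceil/M\), so
that \(2s\le t_*\), and set
\[
U:=x_s-\tfrac12x_{2s},\qquad R:=R(\{U>0\},\kappa).
\]
Under \(R\), the variable \(U\) is centred Gaussian with variance
\(s/2\ge1/8\). It is independent of \(x_{t_*}\) and of the driving noise after
\(t_*\). Consequently, given \(U\), the endpoint has law \(\nu\) if \(U>0\) and
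law \(\gamma\) otherwise.

Let \(\varphi:=\frac23\max\{-1,\min\{1,U\}\}\). Then \(\varphi\in\mathrm{BL}\)
and \(c_0:=R[|\varphi|]\ge c\). Bayes' formula gives
\[
R[\varphi\mid x_1=y]=c_0\,q(y),\qquad q:=\frac{\nu-\gamma}{\nu+\gamma}.
\]
Under \(\W\), the variable \(U\) is symmetric and independent of \(x_1\), so
\(P^{\W,\mu}[\varphi]=0\). For every target \(\mu\) we obtain
\begin{equation}
\label{eq:bayes}
\dBL(P^{R,\mu},P^{\W,\mu})\ge c_0\Bigl|\int q\,d\mu\Bigr|.
\end{equation}

\emph{Step 3: choice of the target.} Since \(\int q\,(\nu+\gamma)=0\), the
Cauchy--Schwarz inequality gives
\[
-\int q\,\gamma=\frac12\int\frac{(\nu-\gamma)^2}{\nu+\gamma}
\ge\frac14\|\nu-\gamma\|_1^2.
\]
With \eqref{eq:tv} and \eqref{eq:bayes}, this proves (ii). For (i), let
\(S:=\{\nu<\gamma\}\). Then
\[
-\int_Sq\,\gamma\ge\frac12\int_S(\gamma-\nu)=\frac14\|\nu-\gamma\|_1.
\]
If \(\gamma(S)\ge1/2\), take \(\mu=\gamma(\cdot\mid S)\). Otherwise, one of
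\(|\int q\gamma|\) and \(|\int_{S^c}q\gamma|\) is at least
\(\|\nu-\gamma\|_1/8\), and we take \(\mu=\gamma\) or
\(\mu=\gamma(\cdot\mid S^c)\) accordingly. In all cases \(\mu\le2\gamma\) and
\(|\int q\,d\mu|\ge\|\nu-\gamma\|_1/8\), which proves (i).
\end{proof}

\begin{remark}[The entropy cost stays bounded]
The reference of Step~2 has \(R_1=(\nu+\gamma)/2\ge\gamma/2\). Its bridges
therefore satisfy \(H(P^{R,\mu}\mid R)\le\log4\) whenever \(\mu\le2\gamma\).
Its cumulant error is at most \(\delta M^{-1/2}\). A bound on the value of the
entropy problem thus does not restore cumulant stability.
\end{remark}

\subsection{Arbitrary limits beyond the threshold}
\label{sub:universal}

\begin{theorem}[Every path law is a limit of bridges]
\label{thm:universal}
Let \(0<\delta_n\le1/2\) and \(\delta_n^2\log M_n\to\infty\). Let \(\mu\) be a
target, and let \(Q\) be any law on \(\Omega\) with \(Q_1=\mu\). Then there are
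references \(R^n\in\mathcal R(\delta_n,M_n)\) such that
\begin{enumerate}
\item[(i)] \(R^n\) agrees with \(\W\) up to time \(1-M_n^{-1/2}\), and
\(\eta(R^n,\bar\Gamma)\le\delta_nM_n^{-1/2}\), so that \(R^n\to\W\) weakly;
\item[(ii)] \(P^{R^n,\mu}\to Q\) weakly.
\end{enumerate}
\end{theorem}

For example, take \(\delta_n=(\log M_n)^{-1/4}\) and \(\mu=\gamma\). The
volatilities converge uniformly to \(I\), and the limiting reference already
satisfies the terminal constraint. The bridges can nevertheless converge to the
law of the straight line \(t\mapsto tz\), with \(z\sim\gamma\).

\begin{proof}
The hypothesis forces \(M_n\to\infty\). We take \(R^n=\W\) for the finitely
many \(n\) with \(M_n<400^2\), and omit the index \(n\) from \(\delta\), \(M\),
\(K\), \(t_*\) and \(F\).

\emph{Step 1: an acceptance event.} Fix a continuous function
\(\psi:\Omega\to(0,1]\) with \(\inf\psi>0\). Let \(X^{(n)}\) be the polygonal
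interpolation of \(X\) at the times \(0,2/M,3/M,\dots,t_*\), held constant
after \(t_*\). Then \(\|X^{(n)}-X\|\to0\) for every path. With \(\Phi\) the
standard normal distribution function, put
\[
V_n:=\Phi\Bigl(\sqrt{2M}\,\bigl(x_{1/M}-\tfrac12x_{2/M}\bigr)\Bigr),\qquad
A_n:=\{V_n\le\psi(X^{(n)})\}.
\]
Under \(\W\), the variable \(V_n\) is uniform on \([0,1]\) and independent of
\((X^{(n)},X_1)\). Hence, for \(\varphi\in\mathrm{BL}\),
\[
\W[\varphi(X^{(n)})\one_{A_n}\mid X_1]=\W[(\varphi\psi)(X^{(n)})\mid X_1].
\]
By bounded convergence it follows that, in \(L^1(\gamma)\),
\begin{equation}
\label{eq:accept}
u_n^\varphi(y):=\W[\varphi\one_{A_n}\mid X_1=y]\longrightarrow
u^\varphi(y):=\W[\varphi\psi\mid X_1=y].
\end{equation}

\emph{Step 2: the projection rejects the marked paths.} Take
\(R^n:=R(A_n^c,K)\), which satisfies (i). Let \(e_n\) be the density of the
measure \(R^n(A_n^c,\,X_1\in\cdot\,)\) with respect to \(\gamma\), and let
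\(G_n:=\{y\in\R^r:F(y_1)<\delta K/14\}\). Lemma~\ref{lem:mark} and Chebyshev's
inequality give
\[
\gamma(G_n^c)\le\frac C{\delta^2K},\qquad
\int_{G_n}e_n\,d\gamma\le R^n\Bigl(\Xi<-\frac{\delta K}{14}\Bigr)
\le\frac C{\delta^2K}.
\]
Since \(\delta^2K\to\infty\), we have \(e_n\to0\) in \(\gamma\)-measure. The
laws \(R^n\) and \(\W\) agree on \(A_n\), so
\[
R^n[\varphi\mid X_1=y]=\frac{u_n^\varphi(y)+e_n^\varphi(y)}{u_n^1(y)+e_n(y)}
\qquad\text{for some }|e_n^\varphi|\le e_n.
\]
These functions are bounded by \(1\). By \eqref{eq:accept} and
\(u^1\ge\inf\psi>0\), they converge in \(\gamma\)-measure to
\(u^\varphi/u^1\). Integrating against \(\mu\ll\gamma\), we conclude that
\begin{equation}
\label{eq:psilimit}
P^{R^n,\mu}\longrightarrow Q^\psi:=P^{\W^\psi,\mu}\quad\text{weakly},\qquad
\W^\psi:=\frac\psi{\W[\psi]}\,\W.
\end{equation}

\emph{Step 3: the laws \(Q^\psi\) approximate \(Q\).} Sample \(\omega\sim Q\).
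Perturb its values at the times \(j/m\), \(0<j<m\), by independent
\(\mathcal N(0,m^{-2}I)\) vectors, keep both endpoints, and join consecutive
values by independent Brownian bridges. The resulting law \(Q^{(m)}\) has
terminal marginal \(\mu\) and converges weakly to \(Q\) as \(m\to\infty\). Its
values at \(1/m,\dots,1\) have a joint Lebesgue density, so \(Q^{(m)}\ll\W\).

Every probability density in \(L^1(\W)\) is an \(L^1\) limit of continuous
probability densities that are bounded above and away from zero. Thus
\(\|\W^\psi-Q^{(m)}\|_1\) can be made arbitrarily small by a choice of \(\psi\)
as in Step~1. By \eqref{eq:projection},
\[
\|Q^\psi-\W^\psi\|_1=\|\mu-(\W^\psi)_1\|_1\le\|Q^{(m)}-\W^\psi\|_1.
\]
It follows that \(\inf_\psi\dBL(Q,Q^\psi)=0\).

\emph{Conclusion.} Let \(\mathcal S_n\) be the set of bridges \(P^{R,\mu}\)
with \(R\in\mathcal R(\delta_n,M_n)\) satisfying the two conditions in (i). By
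\eqref{eq:psilimit}, \(\limsup_n\dBL(Q,\mathcal S_n)\le\dBL(Q,Q^\psi)\) for
every \(\psi\). Hence \(\dBL(Q,\mathcal S_n)\to0\), which is the claim.
\end{proof}

\section{Cumulant stability with a deterministic terminal covariance}
\label{sec:cumulant}

The references of Section~\ref{sec:feedback} have a slightly random terminal
bracket. We now determine what can be proved when that bracket is
deterministic. Subsection~\ref{sub:coupling} constructs a coupling of the
references. Subsection~\ref{sub:gaussian} applies it to Gaussian references,
and Subsection~\ref{sub:pinned} to general martingales. For \(0<\eta\le1/2\)
we write
\[
\Psi(\eta):=\sqrt{\eta\,\bigl(r+\log(1/\eta)\bigr)}.
\]

\subsection{Coupling martingales with close cumulants}
\label{sub:coupling}

It is standard to complete the bracket of a martingale to a deterministic
matrix by appending a conditionally Gaussian vector; see \cite{bo,cmu}, and
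\cite{bonis} for a related backward replacement scheme. These arguments
concern the terminal value. The next lemma makes the completions at all grid
times consistent with a single Gaussian process. It takes the place of the
scalar time change.

\begin{lemma}[Sequential Gaussian completion]
\label{lem:completion}
Let \(X\) be a continuous local martingale with \(X_0=0\), and let
\(0=t_0<\dots<t_L=1\). Let \(G_0\preceq\dots\preceq G_L\) be deterministic
matrices such that \(C_k:=G_k-\langle X\rangle_{t_k}\succeq0\) almost surely.
On an extension of the probability space there are vectors \(Z_0,\dots,Z_L\)
such that
\begin{enumerate}
\item[(i)] \(Z_0,Z_1-Z_0,\dots,Z_L-Z_{L-1}\) are independent centred Gaussians
with covariances \(G_0,G_1-G_0,\dots,G_L-G_{L-1}\);
\item[(ii)] given \(\F_{t_k}\), the vector \(N_k:=Z_k-X_{t_k}\) has law
\(\mathcal N(0,C_k)\).
\end{enumerate}
\end{lemma}

\begin{proof}
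Put \(D_k:=G_{k+1}-G_k\) and \(\Delta_k:=X_{t_{k+1}}-X_{t_k}\). By backward
induction we construct \(N_k\) and \(V_k\) such that
\begin{equation}
\label{eq:balance}
N_k+V_k=\Delta_k+N_{k+1},\qquad k<L,
\end{equation}
and such that, given \(\F_{t_k}\), the vectors \(N_k,V_k,\dots,V_{L-1}\) are
independent centred Gaussians with covariances \(C_k,D_k,\dots,D_{L-1}\). The
filtration does not include the auxiliary randomness. Start from
\(N_L:=C_L^{1/2}g\), with \(g\sim\gamma\) independent of \(\F_1\).

Suppose that the construction has reached \(k+1\), and let
\(S:=\Delta_k+N_{k+1}\). For \(\theta\in\R^r\), the process
\(\exp(i\theta\cdot X_t+\frac12\theta^\top\langle X\rangle_t\theta)\) is a
bounded martingale. Consequently
\[
\E\bigl[e^{i\theta\cdot\Delta_k-\frac12\theta^\top C_{k+1}\theta}
\bigm|\F_{t_k}\bigr]=e^{-\frac12\theta^\top(C_k+D_k)\theta}.
\]
Compute the joint characteristic function of \((S,V_{k+1},\dots,V_{L-1})\) by
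conditioning first on \(\F_{t_{k+1}}\) and then using this identity. It shows
that, given \(\F_{t_k}\), these vectors are independent centred Gaussians with
covariances \(C_k+D_k,D_{k+1},\dots,D_{L-1}\).

It remains to split \(S\). Take new independent vectors \(g',g''\sim\gamma\).
Put \(U:=C_k^{1/2}g'\), \(U':=D_k^{1/2}g''\), and let \(\Lambda\) be the
pseudo-inverse of \(C_k+D_k\). Define
\[
N_k:=U+C_k\Lambda(S-U-U'),\qquad V_k:=U'+D_k\Lambda(S-U-U').
\]
Their sum is \(S\), because \(S-U-U'\) lies in the range of \(C_k+D_k\). Given
\(\F_{t_k}\), the Gaussian pair
\(\bigl(U-C_k\Lambda(U+U'),\,U'-D_k\Lambda(U+U')\bigr)\) is uncorrelated with
\(U+U'\), hence independent of it, and \(S\) is an independent copy of
\(U+U'\). Therefore \((N_k,V_k)\) has the conditional law of \((U,U')\). It is
also conditionally independent of the later \(V_l\). This completes the
induction.

Set \(Z_k:=X_{t_k}+N_k\). By \eqref{eq:balance}, \(Z_{k+1}-Z_k=V_k\), and the
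induction statement at \(k=0\) gives (i).
\end{proof}

\begin{proposition}[Coupling of the references]
\label{prop:coupling}
Let \(R\) be a martingale reference and \(\Gamma\) a cumulant with
\(\eta(R,\Gamma)\le\eta\), where \(0<\eta\le1/2\). There is a coupling of
\(X\sim R\) and \(Y\sim R^\Gamma\) such that
\begin{equation}
\label{eq:coupling}
\E\exp\Bigl(\frac{\|X-Y\|^2}{256\,\eta}\Bigr)\le\frac{32\,r\,2^{r/2}}\eta.
\end{equation}
In particular, \(\E\|X-Y\|^2\le C\Psi(\eta)^2\). If \(\Gamma=\bar\Gamma\) and
\(\langle X\rangle_1=I\) almost surely, the coupling can be chosen with
\(X_1=Y_1\).
\end{proposition}

\begin{proof}
\emph{An exponential moment.} Let \(Z\) be a continuous local martingale in
\(\R^r\) with \(Z_0=0\) and \(\langle Z\rangle_1\preceq vI\). With
\(g\sim\gamma\) independent of \(Z\),
\[
\E e^{|Z_1|^2/(4v)}=\E e^{g\cdot Z_1/\sqrt{2v}}\le\E e^{|g|^2/4}=2^{r/2}.
\]
Doob's \(L^2\) inequality for the submartingale \(e^{|Z_t|^2/(8v)}\) then gives
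\begin{equation}
\label{eq:expmoment}
\E e^{\|Z\|^2/(4v)}\le4\cdot2^{r/2}.
\end{equation}

\emph{General cumulants.} Let \(L:=\lceil r/\eta\rceil\), and choose
\(0=t_0<\dots<t_L=1\) with \(\tr\Gamma_{t_k}=kr/L\). Apply
Lemma~\ref{lem:completion} with \(G_k:=\Gamma_{t_k}+\eta I\). The vectors
\(Y_{t_k}:=Z_k-Z_0\) have the grid law of \(R^\Gamma\). Extend them to a path
\(Y\sim R^\Gamma\) by sampling from the conditional law given the grid values.
Then \(X_{t_k}-Y_{t_k}=N_0-N_k\).

Consider the \(3L+1\) variables
\[
|N_k|\ \ (k\le L),\qquad
\sup_{[t_k,t_{k+1}]}|X_t-X_{t_k}|,\quad
\sup_{[t_k,t_{k+1}]}|Y_t-Y_{t_k}|\ \ (k<L),
\]
and let \(\zeta\) be their maximum. Then \(\|X-Y\|\le4\zeta\). The conditional
covariance of each \(N_k\) is at most \(4\eta I\), and so are the bracket
increments of \(X\) and \(Y\) over each block. By \eqref{eq:expmoment},
\(\E e^{\zeta^2/(16\eta)}\le4(3L+1)2^{r/2}\). Since \(3L+1\le8r/\eta\), this
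proves \eqref{eq:coupling}. Jensen's inequality gives the bound on the second
moment.

\emph{A common endpoint.} In the last case of the statement, take instead
\(L:=\lfloor1/\eta\rfloor\), so that \(\eta\le1/L\le2\eta\). Put \(t_k:=k/L\)
and \(G_k:=\min\{t_k+1/L,1\}I\). Lemma~\ref{lem:completion} applies, and there
is a Brownian motion \(Y\) with \(Y_{t_{k+1}}=Z_k\) for \(k<L\). Since
\(G_{L-1}=G_L=\langle X\rangle_1\), we have \(Y_1=Z_{L-1}=Z_L=X_1\). For
\(t\in[t_k,t_{k+1}]\),
\[
|X_t-Y_t|\le|X_t-X_{t_k}|+|N_k|+|Y_{t_{k+1}}-Y_t|\le4\zeta.
\]
The covariance bounds \(4\eta I\) still hold, and \eqref{eq:coupling} follows
as before.
\end{proof}

\subsection{The exact freezing error for Gaussian references}
\label{sub:gaussian}

For an integer \(m\ge1\), define the smooth, uniformly elliptic cumulant
\[
\Gamma^m_t:=\int_0^t\bigl(1+\tfrac12\sin(8\pi ms)\bigr)\,ds\;I.
\]
Let \(\mathcal C_m\) be the set of cumulants that are affine on each interval
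of some partition with at most \(m\) intervals. Both the grid and the frozen
covariances are free.

\begin{theorem}[Sharp Gaussian modulus]
\label{thm:gaussian}
Let \(r\ge1\), \(0<\eta\le1/2\) and \(h\ge0\).
\begin{enumerate}
\item[(i)] If \(\Gamma,\Gamma'\) are cumulants with
\(\sup_t\|\Gamma_t-\Gamma'_t\|_{\mathrm{op}}\le\eta\), and
\(H(\mu\mid\gamma)\le h\), then
\[
\mathcal W_2(P^{\Gamma,\mu},P^{\Gamma',\mu})\le C\bigl(\Psi(\eta)+\eta\sqrt h\bigr).
\]
\item[(ii)] For every \(m\ge1\), every \(\Gamma'\in\mathcal C_m\) and every
target \(\mu\),
\[
\mathcal W_1(P^{\Gamma^m,\mu},P^{\Gamma',\mu})\ge c\sqrt{\frac{r+\log m}m}.
\]
\item[(iii)] There are \(m\) and \(\mu\), with
\(\sup_t\|\Gamma^m_t-\bar\Gamma_t\|_{\mathrm{op}}\le\eta\) and
\(H(\mu\mid\gamma)=h\), such that
\[
\mathcal W_1(P^{\Gamma^m,\mu},P^{\bar\Gamma,\mu})\ge c\bigl(\Psi(\eta)+\eta\sqrt h\bigr).
\]
\end{enumerate}
\end{theorem}

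\begin{proof}
If \(X\sim R^\Gamma\), the process \(X_t-\Gamma_tX_1\) is independent of
\(X_1\). Hence, for an independent \(z\sim\mu\),
\begin{equation}
\label{eq:gaussbridge}
\bigl(X_t+\Gamma_t(z-X_1)\bigr)_{0\le t\le1}\sim P^{\Gamma,\mu}.
\end{equation}

\emph{Proof of (i).} Couple \(X\sim R^\Gamma\) and \(Y\sim R^{\Gamma'}\) by
Proposition~\ref{prop:coupling}, and use the same \(z\) in
\eqref{eq:gaussbridge} for both. The two bridges differ by
\[
(X_t-Y_t)-\Gamma_t(X_1-Y_1)+(\Gamma_t-\Gamma'_t)(z-Y_1).
\]
This has norm at most \(2\|X-Y\|+\eta|z-Y_1|\). By \eqref{eq:standard} with
\(f(z)=|z|^2/4\), we have \(\E|z|^2\le4h+2r\). Since
\(\eta\sqrt r\le\Psi(\eta)\), the claim follows.

\emph{Proof of (ii).} Divide \([0,1]\) into \(2m\) equal cells, and select
\(m\) cells on which \(\Gamma'\) is affine. Let
\(\Delta_{j,1},\dots,\Delta_{j,4}\) be the increments of the path over the four
quarters of the \(j\)-th selected cell. Put
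\[
\xi_j^+:=\Delta_{j,1}-\Delta_{j,3},\qquad
\xi_j^-:=\Delta_{j,2}-\Delta_{j,4},\qquad
\varphi:=\max_j|\xi_j^+|-\max_j|\xi_j^-|.
\]
The function \(\varphi\) is \(8\)-Lipschitz. Each cell contains two periods of
the derivative of \(\Gamma^m\). The linear maps \(\xi_j^\pm\) therefore vanish
on all paths \(t\mapsto\Gamma^m_ty\) and \(t\mapsto\Gamma'_ty\). By
\eqref{eq:gaussbridge}, their joint law under each bridge is the same as under
its reference.

Under \(R^{\Gamma'}\), the families \((\xi_j^+)\) and \((\xi_j^-)\) have the
same law, so \(\varphi\) has mean zero. Under \(R^{\Gamma^m}\), the
\(\xi_j^\pm\) are independent centred Gaussians with covariances
\((1\pm1/\pi)I/(4m)\). With independent \(g_1,\dots,g_m\sim\gamma\), the mean
of \(\varphi\) is then
\[
\frac{\sqrt{1+1/\pi}-\sqrt{1-1/\pi}}{2\sqrt m}\;\E\max_{j\le m}|g_j|.
\]
The standard bounds \(\E|g_1|\ge c\sqrt r\) and
\(\E\max_j|(g_j)_1|\ge c\sqrt{\log m}\) prove (ii).

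\emph{Proof of (iii).} Take \(m:=\lceil1/(8\pi\eta)\rceil\), so that
\(1/(8\pi\eta)\le m\le1/\eta\). Then
\(\sup_t\|\Gamma^m_t-\bar\Gamma_t\|_{\mathrm{op}}=1/(8\pi m)\le\eta\). Take
\(\mu:=\mathcal N(y,I)\) with \(|y|^2=2h\). Part (ii) gives the lower bound
\(c\Psi(\eta)\). By \eqref{eq:gaussbridge}, the two mean paths are
\(\Gamma^m_ty\) and \(ty\). This gives the second lower bound
\(|y|/(8\pi m)\ge c\eta\sqrt h\).
\end{proof}

\begin{corollary}[Optimality of the uniform grid]
Let \(p\in[1,2]\) and \(H(\mu\mid\gamma)\le m\). Over absolutely continuous
cumulants with \(\dot\Gamma\preceq2I\),
\[
c\sqrt{\frac{r+\log m}m}\le
\sup_\Gamma\inf_{\Gamma'\in\mathcal C_m}
\mathcal W_p(P^{\Gamma,\mu},P^{\Gamma',\mu})\le C\sqrt{\frac{r+\log m}m},
\]
and freezing on the uniform grid achieves the upper bound.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:gaussian}(ii). For the upper bound, let
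\(\Gamma'\) interpolate \(\Gamma\) on the uniform grid. At
\(t=(j+\theta)/m\), with \(0\le\theta\le1\),
\[
\Gamma_t-\Gamma'_t=(1-\theta)(\Gamma_t-\Gamma_{j/m})
-\theta(\Gamma_{(j+1)/m}-\Gamma_t).
\]
This is the difference of two matrices that lie between \(0\) and \(I/(2m)\).
Apply Theorem~\ref{thm:gaussian}(i) with \(\eta=1/(2m)\).
\end{proof}

\subsection{Non-Gaussian references: one piece versus two}
\label{sub:pinned}

Let \(\mathcal M\) be the set of martingale references with
\(\langle X\rangle_1=I\) almost surely. The exponential martingale used in
Lemma~\ref{lem:completion} shows that \(R_1=\gamma\) for every
\(R\in\mathcal M\). For a target \(\mu=g\gamma\), we thus have
\(P^{R,\mu}=g(X_1)R\).

\begin{theorem}[Stability without Gaussianity]
\label{thm:pinned}
The following statements hold.
\begin{enumerate}
\item[(i)] If \(\Gamma\) is a cumulant, \(R^n\in\mathcal M\) and
\(\eta(R^n,\Gamma)\to0\), then \(P^{R^n,\mu}\to P^{\Gamma,\mu}\) weakly for
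every target \(\mu\).
\item[(ii)] If \(R\in\mathcal M\), \(\eta(R,\bar\Gamma)\le\eta\) with
\(0<\eta\le1/2\), and \(H(\mu\mid\gamma)\le h\), then
\[
\mathcal W_2(P^{R,\mu},P^{\W,\mu})\le C\bigl(\Psi(\eta)+\sqrt{\eta h}\bigr).
\]
This order is optimal whenever \(h\le r+\log(1/\eta)\).
\item[(iii)] Let \(r=2\) and \(0<\varepsilon<1\). There are a reference
\(R\in\mathcal M\), whose bracket at time \(1/2\) is deterministic, and a
target \(\mu\le2\gamma\) such that
\[
\eta(R,\Gamma)=\frac\varepsilon2,\qquad
\dBL(P^{R,\mu},P^{\Gamma,\mu})\ge\frac1{15}.
\]
Here \(\Gamma\) is obtained by freezing the bracket of \(R\) on
\(\{0,\frac12,1\}\).
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (i).} By Proposition~\ref{prop:coupling}, \(R^n\to R^\Gamma\)
weakly. Hence \(g'(X_1)R^n\to g'(X_1)R^\Gamma\) weakly for every bounded
continuous \(g'\). All terminal marginals equal \(\gamma\), so replacing \(g'\)
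by \(g\) changes each of these measures by \(\|g-g'\|_{L^1(\gamma)}\) in total
variation. This quantity can be made arbitrarily small.

\emph{Proof of (ii).} Take the coupling of Proposition~\ref{prop:coupling} with
\(X_1=Y_1\), and multiply its law by \(g(X_1)=g(Y_1)\). The new law couples
\(P^{R,\mu}\) and \(P^{\W,\mu}\), and has entropy at most \(h\) relative to the
old one. By \eqref{eq:standard} and \eqref{eq:coupling}, the new mean of
\(\|X-Y\|^2\) is at most
\[
256\,\eta\,\bigl(h+\log(32\,r\,2^{r/2}/\eta)\bigr).
\]
Optimality follows from Theorem~\ref{thm:gaussian}(iii), since
\(R^{\Gamma^m}\in\mathcal M\).

\emph{Proof of (iii).} Let \(B\) be a scalar Brownian motion, and let \(R\) be
the law of \(X=(X^{(1)},X^{(2)})\), where
\[
dX_t=\sqrt2\,v_t\,dB_t,\qquad
v_t:=
\begin{cases}
(\sqrt{1-\varepsilon^2},\,0),&0\le t\le\frac12,\\
(s\varepsilon,\,1),&\frac12<t\le\frac34,\\
(-s\varepsilon,\,1),&\frac34<t\le1.
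\end{cases}
\]
Here \(s\in\{-1,1\}\) is the sign of \(\cos U\), and
\(U:=X^{(1)}_{1/2}/\varepsilon\). We have
\(\langle X\rangle_{1/2}=\diag(1-\varepsilon^2,0)\) and
\(\langle X\rangle_1=I\). The frozen cumulant \(\Gamma\) is the diagonal part of
\(\langle X\rangle\). The off-diagonal entry has maximal modulus
\(\varepsilon/2\), so \(\eta(R,\Gamma)=\varepsilon/2\).

The functional \(G:=2X^{(2)}_{3/4}-X^{(2)}_1\) is \(3\)-Lipschitz. Under \(R\)
it is standard Gaussian and independent of \(U\), and
\(X^{(1)}_1/\varepsilon=U+sG\). Take
\(\mu(dy):=(1+\sin(y_1/\varepsilon))\,\gamma(dy)\). By the symmetry of \(G\),
\[
P^{R,\mu}[\sin G]=\E[\sin(U+sG)\sin G]=\E|\cos U|\;\E\sin^2G
\ge\frac12\cdot\frac{1-e^{-2}}2>\frac15.
\]
We used \(\E|\cos U|\ge\E\cos^2U\ge1/2\), which holds because \(U\) is a
centred Gaussian. Under \(R^\Gamma\) the two coordinates are independent, and
the density of \(\mu\) depends only on the first. Hence
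\(P^{\Gamma,\mu}[\sin G]=0\). Since \(\frac13\sin G\in\mathrm{BL}\), the claim
follows.
\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}

The cumulant error controls a martingale reference in full generality, by
Proposition~\ref{prop:coupling}. Whether it also controls the bridge depends on
the reference. For Gaussian references it does, at the exact rate of
Theorem~\ref{thm:gaussian}. With a deterministic terminal bracket it does for
each fixed target, although uniformity can fail for a degenerate frozen
reference. With a random terminal bracket it places no restriction on the limit
beyond the terminal constraint. For volatilities updated from the path on a
uniform grid, the quantity that must be small is \(\delta^2\log M\).

Our results leave the following questions open.

\paragraph{Markovian feedback.}
The feedback \eqref{eq:feedback} uses the last grid value and one bit of
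memory. Our lower bounds do not cover volatilities that depend only on time and
on the last grid value.

\paragraph{Two remaining rates.}
For the single target \(\gamma\), Theorem~\ref{thm:threshold} identifies the
threshold, but below it only places the error between the orders
\(\delta^2\log M\) and \(\delta\sqrt{\log M}\). In
Theorem~\ref{thm:pinned}(ii) we have not determined the optimal dependence on
\(h\) when \(h\) is much larger than \(r+\log(1/\eta)\).

\appendix

\section{Technical proof of the marking estimate}
\label{app:mark}

This appendix proves Lemma~\ref{lem:mark}. We decompose \(F(x_1)\) into a
martingale term and one drift term for each frequency. We then show that each
drift term gains a fixed multiple of \(\delta\) on its own window.

\begin{proof}[Proof of Lemma~\ref{lem:mark}]
We work under \(R(O,\kappa)\). Thus \(d\langle x\rangle_t=a_t\,dt\) and
\(|1-a_t|\le\delta\one_O\).

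\emph{Step 1: Itô decomposition.} For \(\theta\in\R\) and
\(0\le s\le T\le1\), Itô's formula applied to
\(e^{-\theta^2(T-t)/2}\cos(\theta x_t)\) gives
\begin{align}
\cos(\theta x_T)
&=e^{-\theta^2(T-s)/2}\cos(\theta x_s)
-\int_s^T\theta e^{-\theta^2(T-t)/2}\sin(\theta x_t)\,dx_t\notag\\
&\quad+\int_s^T(1-a_t)\,\frac{\theta^2}2e^{-\theta^2(T-t)/2}\cos(\theta x_t)\,dt.
\label{eq:ito}
\end{align}
The last integral has modulus at most \(\delta\). Hence
\begin{equation}
\label{eq:mixing}
\E[\cos(\theta x_T)\mid\F_s]\ge-e^{-\theta^2(T-s)/2}-\delta.
\end{equation}
Put \(w_k(t):=\lambda_ke^{-\lambda_k(1-t)}\), which has mass at most \(1\) on
\([0,1]\). Summing \eqref{eq:ito} over \(\theta=\theta_k\), with \(s=0\) and
\(T=1\), gives
\begin{equation}
\label{eq:decomposition}
F(x_1)=Z+\sum_{k<\kappa}I_k,\qquad
I_k:=\int_0^1(1-a_t)\,w_k(t)\cos(\theta_kx_t)\,dt.
\end{equation}
Here \(Z\) is the terminal value of a martingale that starts at zero. Since
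\(\theta_k/\theta_{k+1}=20\), its bracket is at most
\[
\frac32\sum_{k,l<\kappa}\frac{\theta_k\theta_l}{\lambda_k+\lambda_l}
=\frac32\sum_{k,l<\kappa}\frac{2\theta_k\theta_l}{\theta_k^2+\theta_l^2}
\le\frac32\,\kappa\Bigl(1+4\sum_{j\ge1}20^{-j}\Bigr)\le2\kappa.
\]
Taking \(O=\emptyset\) proves (i). The Burkholder--Davis--Gundy inequality and
\(|I_k|\le\delta\) prove (ii).

\emph{Step 2: localisation to the windows.} Let
\(s_k:=1-400\tau_k\) be the left endpoint of \(J_k\), and let
\(J_k':=(1-200\tau_k,1-\tau_k]\subset J_k\). The endpoints of \(J_k'\) are grid
points, and
\begin{equation}
\label{eq:mass}
\int_{J_k'}w_k(t)\,dt=e^{-1/20}-e^{-10}\ge0.95.
\end{equation}
In particular, \(w_k\) has mass at most \(1/20\) outside \(J_k\). By
\eqref{eq:feedback},
\begin{equation}
\label{eq:window}
I_k\ge\delta\,\one_O\Bigl(D_k-\frac1{20}\Bigr),\qquad
D_k:=\int_{J_k}w_k(t)\cos(\theta_kx_{\ut})\cos(\theta_kx_t)\,dt,
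\end{equation}
and \(|D_k|\le1\).

\emph{Step 3: the gain on one window.} Let \(t\in J_k\). Given \(\F_{\ut}\),
the increment \(x_t-x_{\ut}\) is centred Gaussian with variance at most
\(3/(2M)\). Since \(\lambda_k\le M/20\),
\[
\E[\cos(\theta_kx_{\ut})\cos(\theta_kx_t)\mid\F_{\ut}]
\ge e^{-3/40}\cos^2(\theta_kx_{\ut})\ge0.92\cos^2(\theta_kx_{\ut})\ge0.
\]
If \(t\in J_k'\), then \(\ut-s_k\ge200\tau_k\). Apply \eqref{eq:mixing} with
\(\theta=2\theta_k\), \(s=s_k\) and \(T=\ut\). As
\(4\lambda_k\cdot200\tau_k=40\) and \(\delta\le1/2\), it gives
\[
\E[\cos^2(\theta_kx_{\ut})\mid\F_{s_k}]\ge\tfrac12(1-e^{-40}-\delta)\ge0.24.
\]
Together with \eqref{eq:mass}, these two bounds yield
\begin{equation}
\label{eq:gain}
\E[D_k\mid\F_{s_k}]\ge0.92\cdot0.24\cdot0.95>\frac15.
\end{equation}

\emph{Step 4: summation.} Define
\[
\Xi:=Z+\delta\,\one_O\sum_{k<\kappa}\bigl(D_k-\E[D_k\mid\F_{s_k}]\bigr).
\]
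The windows are disjoint and start no earlier than \(t_*\), and
\(O\in\F_{t_*}\). In chronological order, the variables
\(\one_O(D_k-\E[D_k\mid\F_{s_k}])\) are therefore martingale differences. Each
has variance at most \(1\). It follows that \(\Xi\) is centred and that
\[
\|\Xi\|_{L^2}\le\sqrt{2\kappa}+\delta\sqrt\kappa\le2\sqrt\kappa.
\]
Finally, \eqref{eq:decomposition}, \eqref{eq:window} and \eqref{eq:gain} give
\[
F(x_1)\ge\Xi+\Bigl(\frac15-\frac1{20}\Bigr)\delta\kappa\,\one_O
\ge\Xi+\frac{\delta\kappa}7\,\one_O,
\]
which proves (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{bo}
A.~Belloni and R.~I.~Oliveira.
A high dimensional central limit theorem for martingales, with applications to
context tree models. Preprint, 2018.

\bibitem{bocchi}
G.~Bocchi.
Triangular-reference Schrödinger bridges for time series generation.
arXiv:2605.27478, 2026.

\bibitem{bonis}
T.~Bonis.
Wasserstein rates in the multivariate martingale central limit theorem.
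arXiv:2612.18228, 2026.

\bibitem{cmu}
M.~D.~Cattaneo, R.~P.~Masini and W.~G.~Underwood.
Yurinskii's coupling for martingales. arXiv:2210.00362, 2022.

\bibitem{cmv}
F.~Coquet, J.~Mémin and L.~Vostrikova.
Majoration de la distance de Lévy-Prokhorov entre une martingale et le
mouvement brownien. Distance entre des processus associés.
\emph{Publ. Inst. Rech. Math. Rennes}, fascicule~2, 1--24, 1993.

\bibitem{dlp}
D.~Duan, H.~Lyu and W.~Powell.
Scaling limit of Sinkhorn-rescaled random matrices via stability of static
Schrödinger bridges. arXiv:2604.23461, 2026.

\bibitem{emz}
R.~Eldan, D.~Mikulincer and A.~Zhai.
The CLT in high dimensions: quantitative bounds via martingale embedding.
\emph{Ann. Probab.}, 48, 2020. arXiv:1806.09087.

\bibitem{fk}
E.~B.~Fabes and C.~E.~Kenig.
Examples of singular parabolic measures and singular transition probability
densities. \emph{Duke Math. J.}, 48, 1981.

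\bibitem{gnb}
P.~Ghosal, M.~Nutz and E.~Bernton.
Stability of entropic optimal transport and Schrödinger bridges.
\emph{J. Funct. Anal.}, 283, 2022. arXiv:2106.03670.

\bibitem{hhp}
M.~Hamdouche, P.~Henry-Labordère and H.~Pham.
Generative modeling for time series via Schrödinger bridge.
arXiv:2304.05093, 2023.

\bibitem{lehec}
J.~Lehec.
Representation formula for the entropy and functional inequalities.
\emph{Ann. Inst. Henri Poincaré Probab. Stat.}, 49, 2013.

\bibitem{leonard}
C.~Léonard.
A survey of the Schrödinger problem and some of its connections with optimal
transport. \emph{Discrete Contin. Dyn. Syst.}, 34, 2014.

\bibitem{mp}
O.~Mazhar and H.~Pham.
Direct estimation of Schrödinger bridge time-series drifts: finite-sample,
asymptotic, and adaptive guarantees. arXiv:2605.05432, 2026.

\bibitem{ms}
F.~Mies and A.~Steland.
Sequential Gaussian approximation for nonstationary time series in high
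dimensions. \emph{Bernoulli}, 29, 2023. arXiv:2203.03237.

\end{thebibliography}

\end{document}
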